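# Null Quadrature: The Maximal Rank of Large Tensors and Forms Is Asymptotically the Generic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of a tensor, the Waring rank of a form and the size of an exact cubature rule all count the terms of a feature expansion. For generic data this number is predicted by counting parameters. For the worst data, however, the general upper bound is twice as large, and even for $n\times n\times n$ tensors the leading constant has only been known to lie between $1/3$ and $1/2$. In this work, we close the gap asymptotically, over the real and the complex numbers. The maximal rank of an $n\times n\times n$ tensor is $n^2/3+O(n^{13/7})$. More generally, the maximal rank is asymptotic to the parameter count whenever the product of all but the two largest dimensions tends to infinity. The same holds for forms as the number of variables grows, uniformly in the degree $p\ge3$. The proof subtracts two exact quadrature rules for one Gaussian integral. Their features cancel, while their derivative features remain almost independent.

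## 1 Introduction

Gaussian quadrature reproduces $2m$ moments with $m$ nodes, because every node supplies a weight and a position. In $d$ dimensions a node supplies $d+1$ parameters, so one may hope to reproduce $D$ moments with about $D/(d+1)$ nodes. If weights of both signs are allowed, this is Waring's problem for forms. Its nonsymmetric version asks how many multiplications a bilinear algorithm needs for the hardest bilinear map. Counting parameters gives a lower bound in both problems, but it does not control special inputs, whose rank can exceed the generic one.

**Generic rank.** Over $\mathbb C$, a generic $n\times n\times n$ tensor has rank $\lceil n^3/(3n-2)\rceil$ for $n\neq3$ (Strassen, 1983; Lickteig, 1985). A generic form of degree $p\ge3$ in $n$ variables has rank $\lceil\binom{n+p-1}{p}/n\rceil$, with four exceptions (Alexander and Hirschowitz, 1995). Nenashev (2017) and Taveira Blomenhofer and Casarotti (2023) obtain nearly sharp results of this kind in great generality, by studying sums of generic translates of a subspace.

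**Maximal rank.** The worst case is much less understood. For $n\times n\times n$ tensors, Howell (1978) proved the upper bound $\lceil3n^2/4\rceil$. Atkinson and Stephens (1979) lowered it to $n^2/2+O(n)$; see Sumi et al. (2010) for the real case. We know of no later improvement of the leading constant.

In general, Blekherman and Teitler (2015) showed that the real and complex maximal ranks are at most twice the complex generic rank. Buczyński et al. (2018) improved the complex bound by an additive constant. De Paris (2016) found the leading term $p^2/4$ for complex ternary forms. For four or more variables and large degree, and for fixed degree $p\geq4$ and many variables, the factor two is the best asymptotic bound known to us.

**Quadrature features with derivatives.** A loosely related construction appears in the work of Angelis et al. (2020). Building on Mutný and Krause (2018), they replace a Gaussian integral by a deterministic quadrature rule and then differentiate the resulting features. Their analysis interpolates values and slopes at Gauss–Hermite nodes. We also pair a quadrature rule with derivative features, but differentiate with respect to the nodes and for another purpose. Two exact rules for the same integral differ by a rule that represents zero. If the derivative features of such a rule span the whole space, then small motions of its nodes represent every small tensor, and by scaling every tensor. The main task is to find rules that represent zero and waste almost none of their derivative features.

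**Contributions:** This paper

- bounds the maximal rank in terms of any single rule that represents zero,
- constructs such rules with almost independent derivative features,
- determines the leading term of the maximal rank of large tensors and of forms in many variables,
- lowers the asymptotic factor two for forms of large degree in any fixed number $n\ge4$ of variables,
- deduces that every moment sequence in high dimension has a signed cubature rule with asymptotically the number of nodes predicted by the parameter count.

## 2 Background

### 2.1 Feature Expansions and Rank

Let $K$ be $\mathbb R$ or $\mathbb C$, and let $p\ge3$. We consider two feature maps $\phi$, each with values in a space $E$ of dimension $D$.

*Tensors.* Let $2\le n_1\le\dots\le n_p$ and $E=K^{n_1}\otimes\dots\otimes K^{n_p}$. A node is a tuple $z=(z_1,\dots,z_p)$ of nonzero vectors, and
$$\phi(z)=z_1\otimes\dots\otimes z_p,\qquad D=\prod_v n_v,\qquad S=1+\sum_v(n_v-1),\qquad G=\prod_v GL_{n_v}(K).$$

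*Forms.* Let $E$ be the space of forms of degree $p$ in $n$ variables. A node is a nonzero linear form $z$, and
$$\phi(z)=z^p,\qquad D=\binom{n+p-1}{p},\qquad S=n,\qquad G=GL_n(K).$$

In both cases $G$ acts polynomially and irreducibly on $E$, and $\phi(gz)=g\phi(z)$. The *rank* of $T\in E$ is the least $N$ such that $T=\sum_{j=1}^Nw_j\phi(z_j)$ with $w_j\in K$. We write $r_{\max}$ for the largest rank in $E$.

The terms $w\phi(z)$ are covered by finitely many polynomial images of $K^S$, as one sees by normalizing a coordinate of each vector. Hence the elements of rank at most $N$ have measure zero if $NS<D$. Almost every element therefore has rank at least $D/S$, and
$$r_{\max}\ge D/S.\tag{1}$$

### 2.2 Cubature

Put $n=d+1$. A linear functional $L$ on the polynomials of degree at most $p$ in $\omega\in K^d$ corresponds bijectively to the form
$$L\big[(x_0+\omega_1x_1+\dots+\omega_dx_d)^p\big].\tag{2}$$
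Evaluation at $\omega$ corresponds to $(x_0+\omega\cdot x)^p$, so an exact cubature rule for $L$ is a feature expansion of (2). If $L$ is integration against a positive measure, then $D$ nodes suffice (Tchakaloff, 1957). Dao et al. (2017) use this count for polynomially exact Fourier features.

### 2.3 Gauss–Hermite Quadrature

Let $H_m$ be the monic Hermite polynomials for the standard normal law. The $m$-point rule has as nodes the simple real zeros $t_1,\dots,t_m$ of $H_m$. Its weights $\kappa_s$ are positive, and it is exact up to degree $2m-1$ (Hildebrand, 1987). Set $c_s=\kappa_sH_{m-1}(t_s)$. Consecutive Hermite polynomials have no common zero, so exactness and orthogonality give
$$c_s\ne0\quad\text{for all }s,\qquad\sum_{s=1}^mc_st_s^j=0\quad\text{for }0\le j<m-1.\tag{3}$$
Divided differences on any $m$ distinct points also satisfy (3) and would serve equally well.

## 3 Null Rules and Their Derivative Features

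### 3.1 The Derivative Space

Borrowing a term of Lyness (1965), we call a nonempty finite list $Z$ of nodes $z_j$ and nonzero weights $w_j$ a *null rule* if
$$\sum_jw_j\phi(z_j)=0.$$
We write $|Z|$ for its length. Its *derivative space* and its *efficiency* are
$$W(Z)=\sum_j\operatorname{im}\phi'(z_j),\qquad\eta(Z)=\frac{\dim W(Z)}{|Z|\,S}.$$
Here $\phi'$ is the derivative with respect to the node. For tensors, its image is spanned by the tensors obtained by replacing one factor of $\phi(z)$ by an arbitrary vector. For forms, it consists of the products of $z^{p-1}$ with linear forms. Each image has dimension $S$, so $\eta(Z)\le1$.

The rule $\phi(z)-\phi(z)$ has efficiency $1/2$. We need short rules with efficiency close to one.

### 3.2 Two Rules for One Gaussian Integral

Let $q\ge3$, and let $u,v,w$ be independent standard Gaussian vectors in $\mathbb R^q$. Consider
$$\mathbb E\big[(u\otimes v)\otimes(v\otimes w)\otimes(w\otimes u)\big].\tag{4}$$
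For a homogeneous quadratic function $h$, every orthonormal basis $b_1,\dots,b_q$ gives an exact rule $\mathbb E\,h(u)=\sum_ih(b_i)$. Applying it three times shows that (4) equals
$$\sum_{i,j,k}(b_i\otimes b_j)\otimes(b_j\otimes b_k)\otimes(b_k\otimes b_i).\tag{5}$$
This is the matrix multiplication tensor, whose invariance under changes of basis is classical (de Groote, 1978).

Take the standard basis $e_i$ and its reflection $f_i=e_i-\frac2q(1,\dots,1)$. All inner products $\langle e_i,f_j\rangle$ are nonzero. The **triangle rule** is (5) for $b=e$ minus (5) for $b=f$. It is a null rule with $2q^3$ nodes.

For tensors with many factors, a simpler rule suffices. Let $u_1,\dots,u_q$ be independent standard normal scalars. The one-point and the two-point Gauss–Hermite product rules are both exact for $\mathbb E\bigotimes_v(1,u_v)$. Their difference is the **cube rule**
$$(1,0)^{\otimes q}-2^{-q}\sum_{\sigma\in\{\pm1\}^q}\ \bigotimes_{v=1}^q(1,\sigma_v)=0.\tag{6}$$

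### 3.3 Rules for Forms

Let $A,B,C$ be $q\times q$ matrices of distinct variables, and let $y$ be one more variable. For $b\in\{e,f\}$ put
$$\ell^b_{ijk}=b_i^TAb_j+b_j^TBb_k+b_k^TCb_i.$$
With $m=p-2$ in (3), take the nodes
$$\ell^b_{ijk}+t_sy,\qquad\text{with weight }c_s\text{ if }b=e\text{ and weight }-c_s\text{ if }b=f.\tag{7}$$
A relatively small number of further nodes completes (7) to a null rule (Lemma 9). Merging three factors into one linear form and correcting the unwanted terms afterwards is in the spirit of the aggregation method of Pan (1978). The Waring rank of $\operatorname{tr}(ABC)$ is studied by Chiantini et al. (2018).

Finally, let $m_1,\dots,m_d\ge1$ satisfy $\sum_i(m_i-1)=p+1$. The **grid rule** is the product of the rules (3) of orders $m_1,\dots,m_d$. Every monomial of degree at most $p$ has exponent less than $m_i-1$ in some variable $\omega_i$. Under (2), the grid rule is therefore a null rule.

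## 4 Theoretical Results

All results hold over both fields unless stated otherwise. The proofs are in the appendices.

### 4.1 A Rank Bound from One Null Rule

**Theorem 1.** *Every null rule $Z$ satisfies*
$$r_{\max}\le\frac DS\left(\frac1{\eta(Z)}+\frac{|Z|^2S^2}{D}\right).$$

The first term measures the derivative features lost within the rule. The second pays for overlaps between its translates, and it is negligible for a short rule in a large space.

### 4.2 Bounds for Tensors

**Theorem 2.** *Let $q\ge3$ be an integer. If $n_{p-2}\ge q^8$ or $p\ge6q^2$, then*
$$\frac DS\le r_{\max}\le\Big(1+\frac{33}q\Big)\frac DS.$$
*Consequently $r_{\max}=(1+o(1))D/S$ along every sequence of formats with $n_1\cdots n_{p-2}\to\infty$. For $n\times n\times n$ tensors,*
$$r_{\max}=\frac{n^2}3+O(n^{13/7}).$$

Thus every bilinear map $K^n\times K^n\to K^n$ has a bilinear algorithm with $(1/3+o(1))n^2$ multiplications. At the other extreme, the maximal rank in $(K^2)^{\otimes p}$ is $(1+o(1))2^p/p$. By Section 2.1, the complex generic rank and all typical real ranks lie in the same interval as $r_{\max}$.

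### 4.3 Bounds for Forms and Cubature

**Theorem 3.** *Let $q\ge44$ be an integer and $n\ge q^7$. For forms of every degree $p\ge3$ in $n$ variables,*
$$\frac1n\binom{n+p-1}p\le r_{\max}\le\Big(1+\frac{142}q\Big)\frac1n\binom{n+p-1}p.$$

The relative gap is therefore $O(n^{-1/7})$, with a constant independent of the degree. For a fixed number of variables we obtain an upper bound, which we do not claim to be sharp.

**Theorem 4.** *Fix $d\ge3$ and let $s=\lfloor(d-1)/2\rfloor$. For forms in $d+1$ variables,*
$$\limsup_{p\to\infty}\frac{r_{\max}}D\le\frac1{d+1-\frac1{(s-1)!}}.$$

**Corollary 5.** *Let $\Omega\subset\mathbb R^d$ be open and nonempty. Every real linear functional on the polynomials of degree at most $p$ has an exact cubature rule with real weights and nodes in $\Omega$, whose length obeys the upper bounds of Theorems 3 and 4 with $n=d+1$. In particular,*
$$\big(1+O(d^{-1/7})\big)\frac1{d+1}\binom{d+p}d$$
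*nodes suffice as $d\to\infty$, uniformly in $p\ge3$.*

**Remark 6.** Signed weights are necessary here, even for positive measures. This follows from the grid argument of di Dio and Kummer (2021). Fix $p\ge4$ and take a positive measure on $\{\pm1\}^d$. A positive exact rule integrates $\sum_i(\omega_i^2-1)^2$ to zero, so its nodes lie in $\{\pm1\}^d$. The evaluations at these points span a space of dimension $D'=\sum_{j\le p}\binom dj$. Rules with fewer than $D'$ nodes lie in finitely many proper subspaces of it. A generic such measure thus needs $D'=(1-o(1))D$ nodes as $d\to\infty$.

## 5 Comparison with Known Cases

**The factor two.** With the rule $\phi(z)-\phi(z)$, the leading term in Theorem 1 is $2D/S$. This recovers the factor of Blekherman and Teitler (2015), whose argument is the closest precursor of that theorem.

**Thin formats.** Theorem 2 needs a hypothesis on the smaller dimensions. For $2\times n\times n$ tensors we have $D/S=n$, while the maximal rank is $\lfloor3n/2\rfloor$ (Ja'Ja', 1979).

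**Few variables.** Complex binary and ternary forms have maximal ranks $p$ and $p^2/4+O(p)$. Both are asymptotic to $D/d$. Theorem 4 extends this upper bound to every $d\ge3$ and shows that it is not attained for $d\ge7$. For quaternary forms, it lowers the leading term of the bound from $p^3/12$ to $p^3/18$; the generic value is $p^3/24$.

**Size of the constants.** The bounds are designed for large formats. For example, inequality (11) below with $q=3$ gives $r_{\max}\le\frac{2n^3}{5(n-9)}+8748n$, which is less than $n^2/2$ for $n\ge10^5$.

## 6 Conclusion

We have shown that, to leading order, the worst large tensor has the same rank as a generic one, and likewise for forms in many variables. The proof rests on pairs of exact Gaussian quadrature rules whose derivative features are almost independent. It gives no useful bound on the size of the weights and does not apply to small finite fields. The second-order term for tensors remains open, as does the exact leading constant for forms in a fixed number $n\ge4$ of variables.

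## Appendix A. The General Rank Bound

We first fill $E$ with translates of a derivative space, and then move the nodes.

### A.1 Translates of a subspace

The following lemma is the stationarity argument of Nenashev (2017) and Taveira Blomenhofer and Casarotti (2023). We include a proof that covers both fields.

**Lemma 7.** *Let $W\subset E$ have dimension $a\ge1$. There are $M\le D/a+a$ elements $g_i\in G$ with $g_1W+\dots+g_MW=E$.*

*Proof.* Let $h_m$ be the largest dimension of a sum of $m$ translates of $W$, and put $\delta_m=h_{m+1}-h_m$. Then $\delta_0=a$ and $0\le\delta_m\le a$. By irreducibility the translates span $E$, so $\delta_m\ge1$ whenever $h_m<D$. We claim that
$$h_m<D\ \text{ and }\ \delta_m<a\quad\Longrightarrow\quad\delta_{m+1}<\delta_m.\tag{8}$$

Under these hypotheses $m\ge1$. Let $Y$ be a sum of $m$ translates that has dimension $h_m$. The subspace $\bigcap_{\gamma\in G}\gamma Y$ is invariant and proper, hence zero. So $\gamma_1Y\cap\dots\cap\gamma_rY=0$ for some $r\ge2$ and some $\gamma_1,\dots,\gamma_r\in G$.

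Consider tuples $(g_0,g_1,\dots,g_{mr})$. Split the indices $1,\dots,mr$ into $r$ groups of size $m$, and let $Y_j$ be the sum of the spaces $g_iW$ in group $j$. Define a linear map $W^{mr}\to E^{r-1}$ by
$$(w_i)\mapsto(y_2-y_1,\dots,y_r-y_1),\qquad y_j=\sum_{i\text{ in group }j}g_iw_i.$$
Its rank is $\sum_j\dim Y_j-\dim\bigcap_jY_j$, which is at most $rh_m$. By the previous paragraph, this value is attained for some tuple. We impose two sets of conditions:

(a) this map has rank $rh_m$;

(b) for every $k$, any $k$ of the spaces $g_0W,\dots,g_{mr}W$ have a sum of dimension $h_k$.

Each single condition is implied by the nonvanishing of a minor, which is a nonzero polynomial in the entries of the $g_i$. Invertibility of the $g_i$ is a condition of the same kind. Since $K$ is infinite, one tuple satisfies all of them. Fix it. By (a), $\bigcap_jY_j=0$.

For $I\subset\{1,\dots,mr\}$ put $J_I=g_0W\cap\sum_{i\in I}g_iW$. By (b), $\dim J_I=a-\delta_{|I|}$. Since $J_I$ increases with $I$, we have $\delta_{m+1}\le\delta_m$.

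Suppose that equality holds. Then $J_I=J_{I'}$ whenever $I\subset I'$, $|I|=m$ and $|I'|=m+1$. Any two sets of size $m$ are linked by exchanges of single elements, so $J_I$ is the same for all of them. It therefore lies in $\bigcap_jY_j=0$. This contradicts $\delta_m<a$ and proves (8).

Let $m_0$ be the first index with $\delta_{m_0}<a$. Then $m_0a=h_{m_0}\le D$. If $h_{m_0+a-1}<D$, repeated use of (8) gives $\delta_{m_0+a-1}\le0$, which is impossible. Hence $M=m_0+a-1$ translates suffice. ∎

### A.2 Proof of Theorem 1

Apply Lemma 7 to $W=W(Z)$, with $a=\eta(Z)|Z|S$. By equivariance, $g_iZ$ is a null rule with derivative space $g_iW$. Concatenating these rules gives a null rule $Z^*=(z_j,w_j)_{j\le N}$ with $N=M|Z|$ and $W(Z^*)=E$.

Keep the weights fixed and consider the polynomial map
$$\Phi(\zeta_1,\dots,\zeta_N)=\sum_jw_j\phi(\zeta_j).$$
It vanishes at $(z_1,\dots,z_N)$. All weights are nonzero, so its derivative there has image $W(Z^*)=E$. By the submersion theorem, $\Phi$ maps every neighborhood of this point onto a set containing a neighborhood of $0$.

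Given $T\in E$, we thus have $\varepsilon T=\Phi(\zeta)$ for some $\varepsilon>0$ and some nodes $\zeta_j$, which can be taken arbitrarily close to the $z_j$. Then $T=\sum_j(w_j/\varepsilon)\phi(\zeta_j)$. Since $a\le|Z|S$,
$$r_{\max}\le N\le|Z|\Big(\frac Da+a\Big)\le\frac D{S\,\eta(Z)}+|Z|^2S.\qquad∎$$

## Appendix B. Bounds for Tensors

### B.1 Derivative features of the triangle rule

**Lemma 8.** *Delete the same one of the three factors from every node of the triangle rule. The remaining products span a space of dimension $2q^3-q^2$.*

*Proof.* By cyclic symmetry we may delete the third factor. For the basis $b$, the products $b_i\otimes(b_j\otimes b_j)\otimes b_k$ span
$$U_b=K^q\otimes\Delta_b\otimes K^q,\qquad\Delta_b=\operatorname{span}\{b_jb_j^T:1\le j\le q\},$$
which has dimension $q^3$.

Suppose that $X=\sum_i\lambda_ie_ie_i^T=\sum_j\mu_jf_jf_j^T$. Computing $e_i^TXf_j$ in both ways gives $\lambda_i\langle e_i,f_j\rangle=\mu_j\langle e_i,f_j\rangle$. Hence $\lambda_i=\mu_j$ for all $i,j$, and $\Delta_e\cap\Delta_f$ consists of the multiples of the identity. It follows that $U_e\cap U_f=K^q\otimes(\Delta_e\cap\Delta_f)\otimes K^q$ has dimension $q^2$. ∎

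### B.2 Proof of Theorem 2

The lower bound is (1). For the upper bound we use the elementary inequality
$$\Big(1-\frac1{2q}\Big)\Big(1-\frac1{6q}\Big)\ge1-\frac2{3q}\ge\Big(1+\frac1q\Big)^{-1}.\tag{9}$$

**One dominant dimension.** Expanding in bases of the first $p-1$ factors gives $r_{\max}\le D/n_p$. If $S-n_p\le n_p/q$, this is at most $(1+1/q)D/S$, and we are done.

Otherwise $S<(q+1)(S-n_p)\le(q+1)(p-1)n_{p-1}$. Also $S\le pn_p$. We may therefore assume that
$$\frac{S^2}D\le\frac{(q+1)\,p(p-1)}{n_1\cdots n_{p-2}}.\tag{10}$$

**Case $n_{p-2}\ge q^8$.** Choose subspaces $V_v\subset K^{n_v}$, of dimension $q^2$ in the last three factors and of dimension one in the others. Choose a complement $V_v'$ of each. Let $Z$ be the triangle rule in the last three spaces $V_v$, with a fixed nonzero vector of $V_v$ in every other factor.

After deleting any one factor $v$, the nodes of $Z$ span a space $U_v$ of dimension at least $2q^3-q^2$. For the last three factors this is Lemma 8. For the others it follows from that lemma, since independent tensors remain independent when each is tensored with a nonzero vector.

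The space $W(Z)$ contains $U_v\otimes V_v'$, with $V_v'$ in position $v$. These $p$ spaces lie in different summands of $\bigotimes_v(V_v\oplus V_v')$. Hence
$$\dim W(Z)\ge(2q^3-q^2)\sum_v\dim V_v'=(2q^3-q^2)(S-3q^2+2).$$
Since $S\ge q^8$, we have $3q^2/S\le1/(6q)$, and (9) gives $1/\eta(Z)\le1+1/q$.

Moreover $n_1\cdots n_{p-2}\ge2^{p-3}q^8$ and $p(p-1)\le6\cdot2^{p-3}$. By (10),
$$\frac{|Z|^2S^2}D\le\frac{4q^6\cdot6(q+1)}{q^8}\le\frac{32}q.$$
Theorem 1 gives the claim.

**Case $p\ge6q^2$.** Let $Z$ be the cube rule (6) in two-dimensional subspaces of the first $q$ factors, with fixed nonzero vectors in the others. The $2^q$ tensors $\bigotimes_v(1,\sigma_v)$ are independent. Varying only the last $p-q$ factors gives
$$\dim W(Z)\ge2^q\Big(1+\sum_{v>q}(n_v-1)\Big)\ge2^q\Big(1-\frac qp\Big)S,$$
because the first $q$ dimensions are the smallest. We have $|Z|=2^q+1\ge2q$ and $q/p\le1/(6q)$. So (9) again gives $1/\eta(Z)\le1+1/q$.

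Next, $|Z|^2\le2^{2q+1}$, $q(q+1)\le2^{2q}$, $p^2\le2^{p/2}$ and $n_1\cdots n_{p-2}\ge2^{p-2}$. By (10),
$$q\,\frac{|Z|^2S^2}D\le2^{4q+3-p/2}\le1.$$
Theorem 1 gives the claim in this case too.

**Consequences.** If neither hypothesis holds, then $n_1\cdots n_{p-2}<q^{48q^2}$. Thus, when this product tends to infinity, the bound eventually applies for every fixed $q$.

For the format $n\times n\times n$, let $q\ge3$ and $n>q^2$. The dimension count of the first case gives $\dim W(Z)\ge3(2q^3-q^2)(n-q^2)$. Theorem 1 then yields
$$r_{\max}\le\frac{2q}{2q-1}\cdot\frac{n^3}{3(n-q^2)}+12q^6n.\tag{11}$$
Take $q=\lfloor n^{1/7}\rfloor$ and combine this with (1). ∎

## Appendix C. Bounds for Forms

### C.1 Completing the rule

**Lemma 9.** *Let $q\ge3$, $m=p-2$ and $n>3q^2+1$. There is a null rule $Z$ for forms of degree $p$ in $n$ variables with*
$$|Z|\le m(2q^3+88q^2),\qquad\dim W(Z)\ge m(2q^3-q^2)(n-3q^2-1).$$

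*Proof.* We start from the $2mq^3$ nodes (7), and put
$$P_h=\sum_{i,j,k}\big((\ell^e_{ijk})^h-(\ell^f_{ijk})^h\big).$$

*Cancellation.* By (3) and the binomial theorem, all terms of degree less than $m-1=p-3$ in $y$ cancel from the weighted sum of the $p$-th powers of (7). Since $P_0=0$, that sum is a linear combination of
$$y^{p-1}P_1,\qquad y^{p-2}P_2,\qquad y^{p-3}P_3.$$
The form $P_1$ is linear. The form $P_2$ is quadratic in $3q^2$ variables, so it is a combination of at most $3q^2$ squares.

To treat $P_3$, fix $b$ and write $\ell^b_{ijk}=\alpha_{ij}+\beta_{jk}+\gamma_{ki}$ for its three summands. Then
$$(\alpha+\beta+\gamma)^3=6\alpha\beta\gamma+\alpha^2(\alpha+3\beta+3\gamma)+\beta^2(\beta+3\gamma+3\alpha)+\gamma^2(\gamma+3\alpha+3\beta).$$
The first term sums to $6\operatorname{tr}(ABC)$ for both bases, so it cancels in $P_3$. Summing the second term over $k$ gives $\alpha_{ij}^2$ times a linear form. The third and fourth terms are treated in the same way, by summing over $i$ and over $j$.

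Hence $P_3$ is a sum of $6q^2$ products $\lambda^2\mu$ of linear forms. The identity
$$6\lambda^2\mu=(\mu+\lambda)^3+(\mu-\lambda)^3-2\mu^3$$
writes it as a combination of at most $18q^2$ cubes.

The weighted sum of (7) is therefore a combination of at most $21q^2+1\le22q^2$ forms $y^{p-h}\lambda^h$. By the invertibility of the Vandermonde matrix, each is a combination of the $p+1$ powers $(\lambda+\tau y)^p$ with $\tau=0,\dots,p$. Append these powers with the opposite weights, omitting zero terms. The result is a null rule. Since $p+1\le4m$, at most $88mq^2$ nodes have been added.

*Derivative features.* The part of $(\ell^b_{ijk})^2$ that is bilinear in $A$ and $B$ is $2\alpha_{ij}\beta_{jk}$. By Lemma 8, there is a set $\mathcal L$ of $2q^3-q^2$ forms $\ell^b_{ijk}$ whose squares are independent.

Their $h$-th powers are then independent for every $h\ge2$. Indeed, choose a direction on which no member of $\mathcal L$ vanishes. Differentiating a linear relation $h-2$ times in that direction gives a relation among the squares.

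Now suppose that
$$\sum_{\ell\in\mathcal L}\sum_{s=1}^m\theta_{\ell,s}(\ell+t_sy)^{p-1}=0.$$
For $0\le j\le m-1$, the coefficient of $y^j$ is a relation among the powers $\ell^{p-1-j}$, and $p-1-j\ge2$. Thus $\sum_s\theta_{\ell,s}t_s^j=0$ for all these $j$ and all $\ell$. The $t_s$ are distinct, so $\theta=0$.

We have found $m(2q^3-q^2)$ independent $(p-1)$-th powers of nodes. Their products with the $n-3q^2-1$ unused variables are independent and lie in $W(Z)$. ∎

### C.2 Proof of Theorem 3

The lower bound is (1). Take $Z$ from Lemma 9. Since $(3q^2+1)/n\le1/(6q)$ and $q\ge44$, inequality (9) gives
$$\frac1{\eta(Z)}\le\Big(1+\frac{44}q\Big)\Big(1+\frac1q\Big)\le1+\frac{46}q.$$

We claim that $D\ge(p-2)^2n^3/6$. This is clear for $p=3$. When $p$ increases by one, $D$ is multiplied by $1+\frac{n-1}{p+1}$, while $(p-2)^2$ is multiplied by
$$1+\frac{2p-3}{(p-2)^2}\le1+\frac3{p-2}\le1+\frac{12}{p+1}.$$
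The claim follows by induction, as $n\ge13$.

Finally $|Z|\le4(p-2)q^3$, so
$$\frac{|Z|^2n^2}D\le\frac{96q^6}n\le\frac{96}q.$$
Theorem 1 completes the proof. ∎

### C.3 Proof of Theorem 4

Take the grid rule $Z$ with $m_i=1$ for $i>s$, and with $m_1,\dots,m_s$ differing by at most one. As $p\to\infty$, we have $m_i\sim p/s$ for $i\le s$, and $|Z|\sim(p/s)^s$.

Under (2), $W(Z)$ is spanned by the evaluations of values and first partial derivatives at the grid points. Its dimension is the rank of this evaluation map on the polynomials of degree at most $p$.

Let $\mathcal B$ be the span of the monomials $\omega^\alpha$ with $0\le\alpha_i<m_i$ for all $i$. An element of $\mathcal B$ is determined by its values on the grid. Consider
$$F=F_0+\sum_{i=1}^dH_{m_i}(\omega_i)F_i,\qquad F_0,\dots,F_d\in\mathcal B.$$
Suppose that $F$ and its gradient vanish on the grid. The values force $F_0=0$. At grid points we then have $\partial_iF=H_{m_i}'(\omega_i)F_i$. The zeros of $H_{m_i}$ are simple, so $F_i=0$.

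Thus the $(d+1)|Z|$ polynomials $\omega^\alpha$ and $H_{m_i}(\omega_i)\omega^\alpha$ have independent evaluation vectors. It remains to discard those of degree greater than $p$.

Put $\beta_j=m_j-1-\alpha_j$. Then $|\alpha|=p+1-|\beta|$, and $\beta$ is supported on the first $s$ coordinates. The monomial $\omega^\alpha$ is discarded only if $\beta=0$. The polynomial $H_{m_i}(\omega_i)\omega^\alpha$ is discarded only if $|\beta|\le m_i$. Therefore
$$\dim W(Z)\ge(d+1)|Z|-1-\sum_{i=1}^d\binom{m_i+s}s=\Big(d+1-\frac s{s!}-o(1)\Big)|Z|.$$
Since $2s<d$ and $D\sim p^d/d!$, we also have $|Z|^2S^2/D\to0$. Theorem 1 gives the result. ∎

### C.4 Proof of Corollary 5

The upper bounds in Theorems 3 and 4 bound the length of the null rule $Z^*$ of Section A.2. Every translate of $Z^*$ also has derivative space $E$.

Choose a vector on which none of the finitely many nodes of $Z^*$ vanishes, and change coordinates so that it is the basis vector for $x_0$. Every node is then a nonzero multiple of some $x_0+\omega\cdot x$.

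Fix $c\in\Omega$. The invertible substitution $x_0\mapsto x_0+c\cdot x$, $x\mapsto\rho x$ replaces $\omega$ by $c+\rho\omega$. For small $\rho>0$, all nodes therefore correspond to points of $\Omega$.

By Section A.2, every form has an expansion whose nodes are arbitrarily close to these. The new nodes still correspond to points of $\Omega$. Absorbing their scalar factors into the weights and applying (2) gives the cubature rule. ∎
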